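# ADDITIVITY AND LOCAL INTEGRABILITY WITH CONVEX BUDGET SETS AND MANY GOODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Utility maximization with convex preferences makes the distribution of choices from a convex budget set additive over the pieces of the budget frontier. This paper determines what else it implies locally, with any number of goods and heterogeneity of any dimension. We consider additive choice models with smooth densities that are positive on a compact box of interior choices. On that box, a population with smooth, uniformly convex preferences reproduces the model for all small, smooth reforms of a given smooth concave frontier if and only if a pointwise condition holds. The density, as a function of the curvature $H$ of the frontier, must be a positive combination of polynomials $\det(I+SH)$ with $S$ positive definite. With at most four goods this is just a strict positivity condition, so Slutsky symmetry adds no local restriction. With five or more goods it includes further inequalities, which consumers who obey only the weak axiom can violate. For reforms of any bounded size, smooth additive models satisfy every linear equality that utility maximization imposes on interior choice probabilities. We also give identification results and, for smooth models with interior choices, a series estimator with a polynomial convergence rate.

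JEL Classification: C14, D11, H31

Keywords: Nonlinear budget sets, additive models, integrability, Slutsky symmetry, heterogeneity.

## 1. Introduction

Taxes and transfers give households nonlinear budget sets, and predictions about tax reform rest on the hypothesis that households maximize utility on those sets. Blomquist and Newey (1999) showed how to use this hypothesis without choosing a functional form. They regress hours of work on the whole budget set and find that, under convexity, the regression is a sum of terms that each involve only neighboring segments. This additivity gives their estimator a polynomial rate. It is also the restriction they use to test utility maximization. A basic question is how much of the hypothesis it captures.

With one choice variable the answer is known. Blomquist, Kumar, Liang and Newey (2023) allow general heterogeneity, show that choice distributions on linear budgets determine those on convex budget sets, and characterize the restrictions of utility maximization. The scalar case is special because quantiles of the choice behave like individual consumers, as in Hausman and Newey (2016). Many tax problems involve several choices, such as the earnings of two spouses. The quantile argument is then unavailable, and utility maximization includes Slutsky symmetry, which is vacuous in the scalar case.

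In this paper we answer the question for small reforms and any number of goods. We start from an arbitrary smooth additive model, which need not come from preferences. Theorem 4.1 gives a necessary and sufficient condition for one population, with Slutsky matrices bounded and bounded away from singularity, to reproduce the model on all smooth concave frontiers near a given one. The match is exact, on any compact box of interior choices where the density is positive. The condition is finite dimensional and is checked one choice at a time. The theorem is a local counterpart, for cross sections with nonlinear budget sets, of the integrability theorem of Hurwicz and Uzawa (1971).

What the condition requires depends on the number of goods. With at most four goods, every smooth additive model that is strictly positive satisfies it, even if the model is generated by intransitive consumers. With five or more goods it includes new inequalities that can detect Slutsky asymmetry. In every dimension, and for reforms of any bounded size, utility maximization imposes no linear equality on interior choice probabilities that smooth additive models do not already satisfy.

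The closest work with many goods concerns linear budgets. Dette, Hoderlein and Neumeyer (2016) and Maes and Malhotra (2024) derive necessary conditions for rationality, and Gunsilius and Sithole (2025) study quantile implications of symmetry. Kono (2025) shows that income effects can be chosen to make the average Slutsky matrix symmetric. Income effects also absorb asymmetry in our construction, but here every individual must maximize a utility function, and an infinite dimensional family of budget sets must be matched. The revealed preference conditions of McFadden (2005) and Kitamura and Stoye (2018) characterize rationality on a given collection of budgets. They are global, but they range over all rational choice patterns and do not give a pointwise condition. Our tools come from the theory of null Lagrangians (Anderson and Duchamp, 1980; Ball, Currie and Olver, 1981), and our construction was suggested by the contact geometry of Rumin (1994).

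Section 2 describes the model and derives the distribution of hours. Section 3 studies additive models without assuming utility maximization. Section 4 states the main results, and Section 5 turns to identification and estimation. Section 6 offers concluding remarks. Proofs are in the appendices.

## 2. Data generating process and the distribution of hours

There are $k+1$ goods: consumption $c\in\mathbb R$ and a vector $h$ of hours or incomes. The vector $h$ lies in a compact box $\Omega\subset\mathbb R^k$ with nonempty interior $\Omega^\circ$. A *frontier* is a continuous concave function $B$ on $\Omega$, and its budget set is $\{c\le B(h)\}$. Smooth means infinitely differentiable. Positive definite and semidefinite matrices are understood to be symmetric.

**Assumption 1:** Each consumer has a twice continuously differentiable, strictly quasi-concave utility $u(h,c)$ on $\Omega\times\mathbb R$ with $u_c>0$. For $m=-u_h/u_c$, the matrix $A^u=m_h+m_cm'$ is positive definite.

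Here $m$ is the vector of marginal rates of substitution and $A^u$ is the Hessian of the indifference surface. The Slutsky matrix is $S=(A^u)^{-1}$, which is positive definite because hours are supplied rather than demanded.

A *population* is a probability distribution $\mu$ over such consumers that does not vary with the budget set. It is *regular* if the eigenvalues of $S$ are bounded and bounded away from zero, uniformly over consumers and bundles. Each consumer has a unique choice from each frontier. Let $P^\mu_B$ be the distribution of that choice and $\bar h(B)$ its mean, the budget set regression.

**Lemma 2.1.** *Suppose Assumption 1 holds.*

*(a) If two frontiers agree on a relatively open set $O\subset\Omega$, their choice distributions agree on $O$.*

*(b) $P_B^\mu$ is weakly continuous with respect to uniform convergence of $B$.*

*(c) The values of $\bar h$ on all frontiers determine $P_B^\mu$ for every $B$.*

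We call property (a) *additivity*. It says that for any partition of $\Omega$, expected hours are a sum of terms that each depend only on the frontier near one cell. For $k=1$, taking the cells to be the segments and kinks gives a decomposition like that of Blomquist and Newey. By (c), the regression and the distribution carry the same information, so we work with the distribution.

Let $z=(h,c,w)\in\Omega^\circ\times\mathbb R\times\mathbb R^k$ represent the choice $h$ on the linear budget with wages $w$ and virtual income $y=c-w'h$. For a smooth frontier define

$$z_B(h)=(h,B(h),\nabla B(h)),\qquad H_B(h)=-\nabla^2B(h).$$

Give $(y,w)$ Lebesgue measure, draw $u$ from $\mu$, and record $z$ whenever the choice is interior. Write $f(z)$ for the density of $z$ and $E[\,\cdot\mid z]$ for the conditional expectation. Thus $f$ is the density of hours on a linear budget, and $E[\,\cdot\mid z]$ averages over the consumers who choose $h$ on that budget.

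**Assumption 2:** The density $f$ exists. For each minor $\omega(S)$ of the Slutsky matrix, including the constant $1$, the function $f(z)E[|\omega(S)|\mid z]$ is locally integrable and $f(z)E[\omega(S)\mid z]$ has a continuous version.

**Lemma 2.2.** *Under Assumptions 1 and 2, for every smooth frontier $P_B^\mu$ has density $\Phi(z_B(h),H_B(h))$ on $\Omega^\circ$, where*

$$\Phi(z,H)=f(z)\,E[\det(I+SH)\mid z].\tag{2.1}$$

This is a formula of Kac–Rice type (see Azaïs and Wschebor, 2009). Curvature compresses the distribution of hours, by an amount that depends on the Slutsky matrices of those who choose $h$.

## 3. Additive models

We now set preferences aside. A *choice model* assigns a probability distribution $P_B$ on $\Omega$ to every smooth frontier.

**Assumption 3:** The choice model is additive, in the sense of Lemma 2.1(a). On $\Omega^\circ$, the density of $P_B$ is a smooth function, the same for all $B$, of $h$, $B(h)$ and finitely many derivatives of $B$ at $h$.

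A population satisfies this assumption when the functions in Assumption 2 are smooth. So do many models of boundedly rational or intransitive behavior.

Let $\mathcal C$ be the set of finite, nonempty, positive combinations of the polynomials $H\mapsto\det(I+SH)$, with $S$ positive definite and $H$ symmetric. The polynomials $\det(A+H)$ with $A$ positive definite generate the same cone. Let $\mathcal M$ be the linear span of $\mathcal C$.

Fix positive definite $A_1,\dots,A_L$ such that any polynomial of degree at most $k$ in a symmetric matrix is determined by its values at these matrices. By interpolation in $A$, the polynomials $\det(A_l+H)$ span $\mathcal M$.

**Lemma 3.1.** *The space $\mathcal M$ is the span of the minors of $H$, including $1$. Under Assumption 3 the density is $\Phi(z_B(h),H_B(h))$, where*

$$\Phi(z,H)=\sum_{l=1}^L\gamma_l(z)\det(A_l+H)\tag{3.1}$$

*for smooth functions $\gamma_l$.*

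We always take the $\gamma_l(z)$ to be fixed linear functionals of $\Phi(z,\cdot)$. Thus additivity alone gives a polynomial in $\mathcal M$, while (2.1) has positive weights. The next result measures the gap.

Call $p\in\mathcal M$ *strictly positive* if, for some $\kappa>0$, $p(H)\ge\kappa\det(I+H)$ for all positive semidefinite $H$. This says that the density is positive and responds to curvature in every combination of directions.

For $k\ge4$, identify $\mathbb R^4$ with the first four coordinates. Let $J_1$, $J_2$ and $J_3=J_1J_2$ be the skew-symmetric orthogonal matrices of left multiplication by the three imaginary unit quaternions. For a unit vector $a\in\mathbb R^4$, let $\Pi_i(a)$ be the projection on the plane spanned by $a$ and $J_ia$. Let $q_i(p)$ be the coefficient of $t^2$ in $p(t\Pi_i(a))$, averaged uniformly over $a$. It measures the response of the density to curvature in two directions at once.

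**Lemma 3.2.** *(a) The cone $\mathcal C$ is open in $\mathcal M$, and its elements are strictly positive.*

*(b) If $k\le3$, every strictly positive element of $\mathcal M$ belongs to $\mathcal C$.*

*(c) If $k\ge4$, every $p$ in the closure of $\mathcal C$ satisfies*

$$q_1(p)\le4\,q_2(p).\tag{3.2}$$

The change at $k=4$ parallels one in Riemannian geometry. From dimension four on, nonnegative sectional curvature is weaker than a nonnegative curvature operator (see Thorpe, 1971).

## 4. Integrability theory

### 4.1. Small reforms

Let $B_0$ be a smooth frontier and $D\subset\Omega^\circ$ a compact box with nonempty interior. A population $\mu$ *locally rationalizes* a choice model at $B_0$ on $D$ if there is $\epsilon>0$ such that $P^\mu_B=P_B$ on $D$ for every smooth frontier with $\sup|B-B_0|<\epsilon$. Our main result is the following.

**Theorem 4.1.** *Suppose Assumption 3 holds and the density of $P_{B_0}$ is positive on $D$. Then a regular population locally rationalizes the model at $B_0$ on $D$ if and only if*

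$$\Phi(z_{B_0}(h),\cdot)\in\mathcal C\quad\text{for every }h\in D.\tag{4.1}$$

*If any population, regular or not, locally rationalizes the model, then these polynomials lie in the closure of $\mathcal C$.*

The result is local in the size of the reform. It is not local in hours, since $D$ may omit only a thin boundary layer, although $\epsilon$ depends on $D$. The curvature of the reformed frontier can be arbitrarily large. If the model extends continuously to kinked frontiers, then by Lemma 2.1(b) the same population matches it, on the interior of $D$, for small reforms with any number of kinks. When $\nabla B_0>0$ on $D$, the consumers can also be chosen to dislike work.

Condition (4.1) supplies a distribution of Slutsky matrices at each point separately. It says nothing about whether these fit together into utility functions, and that is the difficulty in the proof. We first match the model along $B_0$ with quadratic consumers. Additivity makes the remaining discrepancy a divergence. A commutator identity shows that, to first order, small changes in utility that involve income effects can produce any such divergence. Finally, because populations can be mixed, the higher order error can be corrected by changing a smaller share of consumers, and so on until the match is exact.

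### 4.2. The number of goods

**Theorem 4.2.** *(a) Let $k\le3$. If Assumption 3 holds and $\Phi(z_{B_0}(h),\cdot)$ is strictly positive for every $h\in D$, then a regular population locally rationalizes the model at $B_0$ on $D$.*

*(b) Let $k\ge4$. There is a model that satisfies Assumption 3, is strictly positive at every $z$, and is generated by consumers who obey the weak axiom of revealed preference, but that no population locally rationalizes at any $B_0$ on any $D$.*

The consumers in (b) have marginal rates of substitution $Mh+b$, where $M-I$ is skew-symmetric and $b$ is normally distributed. With three or four goods, part (a) applies to such consumers whatever the size of $M-I$. Their choices in $D$ under sufficiently small reforms are exactly those of a rational population. With five goods, inequality (3.2) can detect them.

For the labor supply of couples, where $k=2$, the theorem justifies the approach to testing taken by Blomquist and Newey. In a smooth model, additivity and strict positivity leave nothing further to test with interior choices and small reforms.

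### 4.3. Large reforms

**Theorem 4.3.** *(a) Suppose Assumption 3 holds. For every $k$, every $D$ and every $R<\infty$, there are $\theta\in(0,1)$ and regular populations $\mu_0,\mu_1$ such that*

$$\theta P_B+(1-\theta)P_B^{\mu_0}=P_B^{\mu_1}\quad\text{on }D$$

*for all smooth frontiers with $\sup|B|\le R$.*

*(b) For $k=2,3$ there is a model satisfying Assumption 3 that can be locally rationalized at every $B_0$ on every $D$, but that no population reproduces on all linear budgets.*

By (a), a smooth additive model is an affine combination of two rational ones, on $D$ and over these frontiers. Any linear equality among the corresponding choice probabilities that holds for all populations therefore holds for the model. In this sense additivity exhausts the linear equality restrictions of utility maximization. Part (b) uses a revealed preference cycle in the manner of Gale (1960). It shows that the restriction to small reforms in Theorem 4.1 cannot be dropped.

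## 5. Identification and estimation

We first ask which budget sets must be observed. A frontier has $J$ segments if it is the minimum of $J$ affine functions.

**Theorem 5.1.** *Under Assumption 1, the distributions $P^\mu_B$ for frontiers with at most $k$ segments determine $P^\mu_B$ for all frontiers. If $k\ge2$ and $W$ is a nonempty bounded open convex set, there are two regular populations that agree on all frontiers with at most $k-1$ segments and slopes in $W$, but differ on a smooth frontier with slopes in $W$.*

For $k=1$ the first statement is due to Blomquist, Kumar, Liang and Newey (2023). For couples, data on linear budgets with bounded wages do not determine the response to a progressive tax, while data on all frontiers with one kink do.

Curvature also separates substitution from income effects. Write $h_y$ for the derivative of a consumer's choice on a linear budget with respect to $y$.

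**Theorem 5.2.** *Suppose Assumptions 1 and 2 hold and $h_y$ is uniformly bounded. Then $\bar S=E[S\mid z]$ and $E[h_y\mid z]$ are identified, almost everywhere on $\{f>0\}$, by the choice distributions on smooth frontiers. We have $f=\Phi(z,0)$, the linear part of $\Phi(z,\cdot)$ is $\operatorname{tr}(f\bar SH)$, and*

$$f\,E[h_y\mid z]=h\,\partial_yf-\partial_wf-\operatorname{div}_h(f\bar S),\tag{5.1}$$

*where derivatives are distributional and taken in the coordinates $(h,w,y)$.*

For a scalar choice, such local averages are identified by quantile derivatives (Hoderlein and Mammen, 2007). Here curvature takes the place of quantiles.

Equation (3.1) also gives an estimator that needs no approximation of the budget set. Define the quadratic consumer

$$u_{A,b}(h,c)=c-\tfrac12h'Ah-b'h,$$

and let $h_{lb}$ be the choice of $u_{A_l,b}$ from $B$. For a function $g$ of $z$ define the vector of regressors

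$$x_l(B,g)=\int h_{lb}\;g\big(h_{lb},B(h_{lb}),A_lh_{lb}+b\big)\,1\{h_{lb}\in\Omega^\circ\}\,db.$$

Let $g$ range over the monomials up to some degree and $l$ over $1,\dots,L$, giving $K$ terms in all. Let $\hat h(B)$ be the fit from the stacked least squares regression of observed hours on these terms.

**Assumption 4:** The data on hours and frontiers are i.i.d., and frontiers are independent of preferences. Observed hours equal chosen hours plus an error that has mean zero and bounded variance given the frontier. The frontiers are uniformly bounded and uniformly Lipschitz, and chosen hours are interior with probability one. The functions $fE[\omega(S)\mid z]$ extend to $s$ times continuously differentiable functions on $\Omega\times\mathbb R^{k+1}$.

**Theorem 5.3.** *Under Assumptions 1, 2 and 4,*

$$\frac1n\sum_{i=1}^n|\hat h(B_i)-\bar h(B_i)|^2=O_p\!\left(\frac Kn+K^{-2s/(2k+1)}\right).$$

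Balancing the two terms gives $n^{-2s/(2s+2k+1)}$, the usual rate for a regression of dimension $2k+1$. It does not depend on the number of segments or on the dimension of heterogeneity. For $k=1$ it corresponds to the three dimensional regression of Blomquist, Kumar, Liang and Newey (2023). We do not claim that this rate is optimal.

## 6. Conclusion

Additivity was introduced to make regression on a budget set feasible. We have shown that, for smooth models of interior choice and small reforms of convex budget sets, it also accounts for all of utility maximization apart from one pointwise condition. That condition is strict positivity when there are at most four goods, and it is stronger when there are five or more.

The characterization does not cover corner solutions or nonconvex budget sets. For large reforms we have determined the linear equalities but not the inequalities. These problems, and a statistical test of (4.1), remain open.

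## Appendix A. Proofs of the lemmas

We often use the fact that a consumer chooses $h\in\Omega^\circ$ from a smooth frontier if and only if $m(h,B(h))=\nabla B(h)$.

**Proof of Lemma 2.1:** The function $u(h,B(h))$ is strictly quasi-concave, so any local maximum is the unique global one. This gives (a). Part (b) follows from the maximum theorem and dominated convergence.

For (c), take $a\in\mathbb R^k$ and $t>\min_\Omega a'h$, and let $B_\tau=B-\tau(a'h-t)_+$. A consumer whose choice from $B$ has $a'h\le t$ makes the same choice from $B_\tau$. Any other consumer chooses $a'h\ge t$ from $B_\tau$, by the argument for (a). Her choice is at least as good as a fixed bundle that is affordable for all $\tau$. It therefore lies above the tangent plane to her indifference surface at that bundle. Hence $\tau(a'h-t)$ is bounded and $a'h\to t$. It follows that

$$\lim_{\tau\to\infty}a'\bar h(B_\tau)=\int\min(a'h,t)\,dP_B^\mu.$$

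As $t$ varies this determines the distribution of $a'h$, and the Cramér–Wold theorem gives $P_B^\mu$. *Q.E.D.*

**Proof of Lemma 2.2:** Let $B^{\alpha\beta}=B+\alpha+\beta'h$. For a given consumer, the equations $\beta=m(h,c)-\nabla B(h)$ and $\alpha=c-B(h)-\beta'h$ map $\Omega^\circ\times\mathbb R$ one-to-one onto the pairs $(\alpha,\beta)$ for which her choice is interior. We have

$$d\alpha=dc-m'dh-h'd\beta,\qquad d\beta=(A^u+H_B)\,dh+m_c(dc-m'dh),$$

so the Jacobian is $\det(A^u+H_B)$. Changing variables and averaging over consumers gives, for measurable $\chi\ge0$,

$$\iint\chi(z_{B^{\alpha\beta}}(h))\,P^\mu_{B^{\alpha\beta}}(dh)\,d\alpha\,d\beta=\iint\chi(h,c,m)\det(A^u+H_B(h))\,dh\,dc\,\mu(du).\tag{A.1}$$

This identity uses only Assumption 1.

The case $B=0$ shows that $\det A^u\,dh\,dc\,\mu(du)$ is the measure that defines $f$ and $E[\,\cdot\mid z]$. Since $\det(A^u+H)=\det A^u\det(I+SH)$, the right side of (A.1) equals $\int\chi(z)\Phi(z,H_B(h))\,dz$.

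The map $(h,\alpha,\beta)\mapsto z_{B^{\alpha\beta}}(h)$ is a bijection with unit Jacobian. Take $\chi$ to be the product of a continuous $\phi(h)$ with compact support in $\Omega^\circ$ and a function of $(\alpha,\beta)$. Then $\int\phi\,dP^\mu_{B^{\alpha\beta}}=\int\phi\,\Phi(z_{B^{\alpha\beta}},H_B)\,dh$ for almost all $(\alpha,\beta)$. Both sides are continuous, so they agree at zero. *Q.E.D.*

**Proof of Lemma 3.1:** We first recall why a polynomial in $H$ that is affine along every direction $\xi\xi'$ is a combination of minors. Its homogeneous parts have the same property. Those of degree $j$ form a polynomial representation of $GL_k$ under $H\mapsto g'Hg$, and such a representation is generated by its highest weight vectors.

A highest weight vector is invariant under upper unitriangular $g$. Every positive definite $H$ is $g'\Lambda g$ with such a $g$ and a diagonal $\Lambda$, so the vector is determined by its restriction to diagonal matrices. That restriction is a multiple of $\prod\Lambda_{ii}^{a_i}$ with $a_1\ge\dots\ge a_k\ge0$. Being affine forces $a_i\le1$. Thus $j\le k$, and the vector is a multiple of the leading principal minor of order $j$.

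The translates of that minor are $\det(W'HW)$ with $W$ of size $k\times j$. They satisfy

$$\det(W'HW)=\lim_{t\to\infty}t^{-j}\det(I+tWW'H),\tag{A.2}$$

so they lie in the closure of $\mathcal C$ and hence in $\mathcal M$. Every minor is affine along the directions $\xi\xi'$, and every $\det(I+SH)$ is a combination of minors. Hence $\mathcal M$ is both the span of the minors and the space of polynomials that are affine along these directions.

Now suppose Assumption 3 holds, with a density involving derivatives up to order $q\ge2$. Perturb a frontier with $H_B$ positive definite by a small smooth function supported in a compact subset of $\Omega^\circ$. By additivity the probability of the complement of that set is unchanged. Hence the integral of the density over the set is unchanged. The Euler–Lagrange expression of the density therefore vanishes.

Any finite list of derivatives at $h_0$ with $H$ positive definite is attained by some such frontier, as one sees by adding to a quadratic the higher order terms cut off near $h_0$. Add $(\xi'(h-h_0))^{2q}/(2q)!$ near $h_0$. Up to sign, the Euler–Lagrange expression at $h_0$ changes by the second derivative of the density with respect to the derivatives of order $q$, in the direction $\xi^{\otimes q}$. So the density is affine in that direction.

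If $q\ge3$, the density is nonnegative on the whole line in that direction, and so is constant on it. These directions span the symmetric tensors, so the derivatives of order $q$ drop out. We may thus take $q=2$.

Each Taylor term of $\Phi(z,\cdot)$ at a positive definite point is then affine along all directions $\xi\xi'$. By the first part, the term of degree $k+1$ vanishes at every such point. So $\Phi(z,\cdot)$ is a polynomial, and it belongs to $\mathcal M$. The formula extends to semidefinite $H$ by continuity. *Q.E.D.*

**Proof of Lemma 3.2:** (a) Suppose some element of $\mathcal C$ is not interior. Then a nonzero linear functional $\ell$ is nonnegative on $\mathcal C$ and zero at that element. The polynomial $g(A)=\ell(\det(A+\cdot))$ is nonnegative on positive definite matrices and vanishes at one of them, say $A_0$.

Since $g$ is affine along each $\xi\xi'$, a positive definite zero $A$ gives zeros at $A+t\xi\xi'$ for all $t\ge0$. So $g$ vanishes at $A_0+H$ for all positive semidefinite $H$. Then $g=0$ and $\ell=0$, a contradiction. Strict positivity follows from $\det(A+H)\ge\min(1,\lambda_{\min}(A))^k\det(I+H)$.

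(b) Let $p\in\mathcal M$ be nonnegative on positive semidefinite matrices, and let $p_j$ be its part of degree $j$. For such a matrix $H$ of rank $j$, we have $p_j(H)=\lim t^{-j}p(tH)\ge0$.

Because $k\le3$, each $p_j$ is a constant, $\operatorname{tr}(QH)$, $\operatorname{tr}(Q\operatorname{adj}H)$, or a constant times $\det H$. The inequality just proved makes the constants nonnegative and the symmetric matrices $Q$ positive semidefinite. Diagonalizing $Q$ writes $p$ as a nonnegative combination of $1$ and polynomials $\det(W'HW)$. By (A.2), $p$ is in the closure of $\mathcal C$.

A strictly positive polynomial is the sum of such a $p$ and $\kappa\det(I+H)$. The sum of a point of an open convex cone and a point of its closure lies in the cone.

(c) It is enough to take $p=\det(I+SH)$. Only the leading $4\times4$ block of $S$ matters, and we call it $S$. Put $s_i=\operatorname{tr}(SJ_i'SJ_i)\ge0$. The coefficient of $t^2$ in $p(t\Pi_i(a))$ is

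$$(a'Sa)(a'J_i'SJ_ia)-(a'SJ_ia)^2.$$

For symmetric $Q_1,Q_2$, the average of $(a'Q_1a)(a'Q_2a)$ is $[\operatorname{tr}Q_1\operatorname{tr}Q_2+2\operatorname{tr}(Q_1Q_2)]/24$. The symmetric part of $SJ_i$ has trace zero, and its square has trace $(\operatorname{tr}S^2-s_i)/2$. Hence $24q_i=(\operatorname{tr}S)^2-\operatorname{tr}S^2+3s_i$.

The vectors $a,J_1a,J_2a,J_3a$ are orthonormal, so $S+\sum_iJ_i'SJ_i=(\operatorname{tr}S)I$. This gives $(\operatorname{tr}S)^2-\operatorname{tr}S^2=s_1+s_2+s_3$. Therefore $24q_1=4s_1+s_2+s_3$ and $24q_2=s_1+4s_2+s_3$, which proves (3.2). *Q.E.D.*

## Appendix B. Constructing populations

Define the vectors of differential operators

$$X=\partial_h+w\,\partial_c,\qquad Y=\partial_w,\qquad X^A=X+AY.$$

The gradient of $F(z_B(h))$ is $(X-HY)F$, evaluated at $(z_B,H_B)$.

Let $\mathcal V$ be the finite dimensional space spanned by the maps $H\mapsto\operatorname{adj}(A+H)a$, with $A$ positive definite and $a\in\mathbb R^k$. It contains the constant maps, which are limits of $t^{1-k}\operatorname{adj}(tI+H)a$. A *flux* is a function $\Psi(z,H)$ with $\Psi(z,\cdot)\in\mathcal V$. Put $\operatorname{Div}\Psi=\sum_i(X-HY)_i\Psi_i$, with $H$ held fixed.

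The columns of the adjugate of a Jacobian matrix have zero divergence (Piola's identity). Hence, for a flux, the divergence of $\Psi(z_B(h),H_B(h))$ is $(\operatorname{Div}\Psi)(z_B,H_B)$.

We say that a measure on consumers has *choice density* $\Phi$ on a set $Z$ if, for every smooth frontier, its choices have density $\Phi(z_B,H_B)$ on $\{h\in\Omega^\circ:z_B(h)\in Z\}$. Given $B_0$, we write $\tilde c=c-B_0(h)$ and $\tilde w=w-\nabla B_0(h)$.

**Lemma B.1.** *Let $\Phi$ have the form (3.1) and a vanishing Euler–Lagrange expression. Then $\Phi(z,H)=\Phi(z_{B_0}(h),H_{B_0}(h))+\operatorname{Div}\Psi$ for the flux*

$$\Psi=\int_0^1\sum_l\operatorname{adj}(A_l+H_s)\big[\tilde c\,(X^{A_l}\gamma_l)(z_s)-\gamma_l(z_s)\,\tilde w\big]\,ds,\tag{B.1}$$

*where $z_s=(1-s)z_{B_0}(h)+sz$ and $H_s=(1-s)H_{B_0}(h)+sH$.*

**Proof:** We have $\Phi_H=\sum_l\gamma_l\operatorname{adj}(A_l+H)$. By Piola's identity, along any frontier

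$$U:=\Phi_w+\operatorname{div}\Phi_H=\sum_l\operatorname{adj}(A_l+H)\big[(A_l+H)Y+X-HY\big]\gamma_l=\sum_l\operatorname{adj}(A_l+H)X^{A_l}\gamma_l.$$

The first variation of $\Phi(z_B,H_B)$ in a direction $\dot B$ is

$$\Phi_c\dot B+\Phi_w'\nabla\dot B-\operatorname{tr}(\Phi_H\nabla^2\dot B)=(\Phi_c-\operatorname{div}U)\dot B+\operatorname{div}(\dot BU-\Phi_H\nabla\dot B).$$

The factor $\Phi_c-\operatorname{div}U$ is the Euler–Lagrange expression, which is zero. Integrating along $B_0+s(B-B_0)$ gives the result. Finally, $\Psi$ is a flux because, for $s>0$, $\operatorname{adj}(A_l+H_s)$ is a multiple of $\operatorname{adj}(A+H)$ for some positive definite $A$. *Q.E.D.*

The first order effect of a change in utility will be described by the operator

$$\mathcal L_AF=\operatorname{Div}[\operatorname{adj}(A+H)X^AF].$$

**Lemma B.2.** *For each positive definite $A$ and each $a\in\mathbb R^k$ there are operators $\mathcal K_l$, each a linear combination of the $X_i$ and $Y_i$ with constant coefficients, such that for every smooth $G(z)$,*

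$$\operatorname{Div}[G_c\operatorname{adj}(A+H)a]=\sum_l\mathcal L_{A_l}(\mathcal K_lG).$$

**Proof:** In this proof write $X$ for $X^A$. The $X_i$ commute because $A$ is symmetric. The $Y_i$ commute, $\partial_c$ commutes with all of them, and $Y_iX_j-X_jY_i=\delta_{ij}\partial_c$. Put

$$\Gamma=\operatorname{adj}(A+H),\quad d=\det(A+H),\quad W=\sum_{p,q}\Gamma_{pq}X_pX_q,\quad N=\sum_iY_iX_i,\quad Y_a=a'Y,\quad X_*=a'\Gamma X.$$

In this notation the operator in $\operatorname{Div}$ is $X-(A+H)Y$. Hence $\mathcal L_A=W-dN$ and $\operatorname{Div}(G\Gamma a)=(X_*-dY_a)G$.

Let $\partial_j$ denote differentiation with respect to $A$ in the direction $ae_j'+e_ja'$. Then

$$\partial_jX_p=a_pY_j+\delta_{pj}Y_a,\qquad\partial_jd=2(\Gamma a)_j,\qquad\partial_jN=2Y_aY_j.$$

For any square matrix $Q$,

$$\xi'\operatorname{adj}(Q+a\xi'+\xi a')\,\xi=\xi'\operatorname{adj}(Q)\,\xi.\tag{B.2}$$

Indeed, each side is minus the determinant of the matrix bordered by $\xi$, and row and column operations remove the added terms. Since the $X_i$ commute, differentiating (B.2) gives $\sum_{j,p,q}(\partial_j\Gamma)_{pq}X_pX_qX_j=0$. The remaining terms are

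$$\sum_j(\partial_j\mathcal L_A)X_j=NX_*+Y_aW+X_*N+\sum_{p,q}\Gamma_{pq}X_pY_aX_q-2NX_*-2dY_aN.$$

The commutation rule gives

$$X_*N=NX_*-X_*\partial_c,\qquad Y_aW=WY_a+2X_*\partial_c,$$

$$\sum_{p,q}\Gamma_{pq}X_pY_aX_q=WY_a+X_*\partial_c,\qquad Y_aN=NY_a+Y_a\partial_c.$$

Substituting, we obtain

$$(X_*-dY_a)\,\partial_c=\tfrac12\sum_j(\partial_j\mathcal L_A)X_j-\mathcal L_AY_a.$$

The operator $\mathcal L_A$ is a polynomial of degree at most $k$ in $A$. By interpolation, it and each $\partial_j\mathcal L_A$ are linear combinations of the $\mathcal L_{A_l}$. *Q.E.D.*

For the next two lemmas, let $D\subset\mathbb R^k$ be any compact box and $D^+$ its enlargement by $2$ in every coordinate. Let $B_0$ be smooth and concave on $D^+$, and define

$$Z=\{h\in D,\ |\tilde c|\le R,\ |\tilde w|_\infty\le R\},\qquad Z^+=\{h\in D^+,\ |\tilde c|\le2R,\ |\tilde w|_\infty\le2R\}.$$

Let $\|\cdot\|_j$ be the $C^j$ norm on $Z^+$ in the coordinates $(h,\tilde c,\tilde w)$. For a flux it is applied to the coordinates in a fixed basis of $\mathcal V$. In these coordinates $Y=\partial_{\tilde w}$ and

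$$X^A=\partial_h+\tilde w\,\partial_{\tilde c}+(A+H_{B_0}(h))\,\partial_{\tilde w}.$$

Constants may depend on $k$, $R$, the $A_l$, and bounds on $H_{B_0}$ and its derivatives. They do not depend on $D$. Put $r=4k+9$ and $\Phi_*(H)=\sum_l\det(A_l+H)$.

**Lemma B.3.** *Let $A$ be one of the $A_l$, and let $\lambda\ge1$. Let $F$ be smooth, with compact support in the interior of $Z^+$, and suppose $\|F\|_j\le C_j\lambda^{j+1}$ for all $j$. There are $t_0>0$ and $C$, which depend on $F$ and $\lambda$ only through the $C_j$, such that the following holds for $|t|\le t_0\lambda^{-3}$. The functions*

$$u(h,c)=u_{A,b}(h,c)-tF(h,c,Ah+b),\qquad b\in\mathbb R^k,$$

*satisfy Assumption 1, and on all of $\mathbb R^{k+1}$,*

$$\tfrac12A\preceq A^u\preceq2A,\qquad|m-Ah-b|\le1.\tag{B.3}$$

*Lebesgue measure on $b$ has choice density $\det(A+H)+t\mathcal L_AF+t\operatorname{Div}\Xi$. Here $\Xi$ is a flux that vanishes off the support of $F$, and $\|\Xi\|_r\le C|t|\lambda^{r+5}$.*

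**Proof:** For small $t_0$ we have $u_c\ge1/2$. With $v=Ah+b$, direct calculation gives

$$m=v+tQ(h,c,v),\qquad Q=\frac{X^AF}{1-tF_c},\qquad\|Q\|_j\le C\lambda^{j+2}.$$

The entries of $A^u-A$ are $tX^A_jQ_i+t^2Q_j\partial_cQ_i=O(t_0)$. This gives (B.3). Every indifference surface is then the graph of a strictly convex function, so Assumption 1 holds.

We may assume that $|tQ_w|\le1/2$. Then $V=tQ(h,c,w-V)$ has a unique solution $V(z,t)$. It is smooth and vanishes off the support of $F$. The consumer who chooses $h$ from $B$ is the one with

$$-b=\varphi(h):=Ah-\nabla B(h)+V(z_B(h),t).$$

The map $\varphi$ is one-to-one because choices are unique. Its Jacobian matrix is $\mathcal J=A+H+\big[(X-HY)_jV_i\big]_{ij}$. Differentiating the tangency condition with respect to $h$ gives a second expression,

$$\mathcal J=(I+tQ_w)^{-1}(A^u+H).\tag{B.4}$$

Here $Q_w$ and $A^u$ are evaluated at the tangent consumer, so they depend only on $z$ and $t$. Thus $\det\mathcal J>0$, and it is the choice density.

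Let $\Theta_t=\operatorname{adj}(\mathcal J)\,\partial_tV$. By (B.4), $\Theta_t$ is $\operatorname{adj}(A^u+H)$ times a vector that does not depend on $H$, so it is a flux. Jacobi's formula and Piola's identity give $\partial_t\det\mathcal J=\operatorname{Div}\Theta_t$. Also $\Theta_0=\operatorname{adj}(A+H)X^AF$. The stated density follows, with $\Xi=t^{-1}\int_0^t(\Theta_s-\Theta_0)\,ds$.

To bound $\Xi$, use the variables $\zeta=\lambda(h,\tilde c,\tilde w)$ and $\tau=\lambda^3t$. All derivatives of $\lambda^{-2}Q$ in $(\zeta,\tau)$ are bounded uniformly in $\lambda$. The equation for $V$ becomes

$$\lambda V=\tau\,(\lambda^{-2}Q)\big(\zeta-(0,0,\lambda V),\tau\big).$$

By implicit differentiation, all derivatives of $\lambda V$ in $(\zeta,\tau)$ are bounded uniformly too. That is, $\|\partial_t^iV\|_j\le C\lambda^{3i+j-1}$. The product rule now gives $\|\partial_t\Theta_t\|_r\le C\lambda^{r+5}$. *Q.E.D.*

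**Lemma B.4.** *There is $\epsilon_0>0$ with the following property. For every flux $\Psi$ with $\|\Psi\|_r\le\epsilon_0$, some finite measure on consumers has choice density $\Phi_*+\operatorname{Div}\Psi$ on $Z$. Each of these consumers satisfies (B.3) for some $A_l$ and $b$.*

**Proof:** *Step 1: decomposition.* For each $j\in\mathbb Z^k$ within sup-distance $1$ of $D$, call $(j+[-1,1]^k)\times[-2R,2R]^{k+1}$ cell $j$. Choose a smooth $\chi$ supported in $(-1,1)^k$ with $\sum_{j\in\mathbb Z^k}\chi(h-j)^2=1$. Choose a smooth $\kappa(\tilde c,\tilde w)$ supported in $(-2R,2R)^{k+1}$ and equal to one near $[-R,R]^{k+1}$. Put $\chi_j=\chi(h-j)\kappa$.

Expand $\chi_j\Psi$ in a real Fourier series on cell $j$, using a basis of $\mathcal V$ made of maps $\operatorname{adj}(A+H)a$. Multiplying by $\chi_j$ and summing gives

$$\Psi=\sum_{j,\nu}\psi_{j\nu}e_{j\nu}\ \text{ near }Z,\qquad|\psi_{j\nu}|\le C\|\Psi\|_r\lambda_\nu^{-r}.$$

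Each $e_{j\nu}$ is $\chi_j$ times a sine or cosine times a basis element, and $\lambda_\nu$ is one plus the length of the integer frequency vector. The cells have dimension $2k+1$, so $\sum_\nu\lambda_\nu^{-(2k+2)}<\infty$ and the series converges in $C^1$.

*Step 2: one term.* Integrate the scalar factor of $e_{j\nu}$ with respect to $\tilde c$, starting from zero, and multiply by $\kappa$. Apply Lemma B.2 to the resulting function $G$. This gives functions $F_l$ supported inside cell $j$, with $\|F_l\|_i\le C_i\lambda_\nu^{i+1}$ and $\sum_l\mathcal L_{A_l}F_l=\operatorname{Div}e_{j\nu}$ on $Z$.

For a small $\eta\le t_0$, let $t_{j\nu}=\pm\eta\lambda_\nu^{-(2k+7)}$, with the sign of $\psi_{j\nu}$. Apply Lemma B.3 to each pair $(A_l,F_l)$ with this value of $t$. On $Z$, the total change in choice density is

$$t_{j\nu}\operatorname{Div}(e_{j\nu}+\Xi_{j\nu}),\qquad\|\Xi_{j\nu}\|_r\le C\eta\lambda_\nu^{r-(2k+2)},$$

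where $\Xi_{j\nu}$ is supported in cell $j$.

The only consumers who are altered are those with $b$ in

$$E_{lj}=\{\nabla B_0(h)-A_lh+\tilde w:(h,\tilde c,\tilde w)\in\text{cell }j\}.$$

The map $A_lh-\nabla B_0(h)$ is strongly monotone, so each $b$ lies in at most $C$ of the sets $E_{lj}$.

*Step 3: one round.* Start from the consumers $u_{A_l,b}$, with Lebesgue measure on $\bigcup_jE_{lj}$ for each $l$. This measure is finite and has choice density $\Phi_*$ on $Z$.

For every $(j,\nu)$ and every $l$, replace a fraction $\theta_{j\nu}=\psi_{j\nu}/t_{j\nu}\ge0$ of the initial mass on $E_{lj}$ by the altered consumers of Step 2. Since $r-(2k+7)=2k+2$, the total fraction required of any type $(l,b)$ is at most $C\eta^{-1}\|\Psi\|_r$. The choice density on $Z$ changes by $\operatorname{Div}\Psi-\operatorname{Div}\Psi_1$, where

$$\Psi_1=-\sum_{j,\nu}\psi_{j\nu}\Xi_{j\nu}.$$

The cells have bounded overlap, so $\|\Psi_1\|_r\le C\eta\|\Psi\|_r$. Fix $\eta$ so that $\|\Psi_1\|_r\le\frac12\|\Psi\|_r$.

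*Step 4: iteration.* Repeat the replacement with $\Psi_1$ in place of $\Psi$, again drawing on unaltered consumers, and continue in this way. The fractions required in all rounds sum to at most $2C\eta^{-1}\epsilon_0$. This is at most one for small $\epsilon_0$, so every round is feasible.

The measures converge in total variation to a finite positive measure. After $i$ rounds the choice density on $Z$ is $\Phi_*+\operatorname{Div}\Psi-\operatorname{Div}\Psi_i$, and $\|\Psi_i\|_r\to0$. The limit therefore has the required density. *Q.E.D.*

## Appendix C. Proofs of the theorems

**Proof of Theorem 4.1:** *Necessity.* Let $\mu$ locally rationalize the model. Fix $h_0$ in the interior of $D$ and a positive definite $H$. Let $T$ be the tangent plane of $B_0$ at $h_0$, and put

$$B=T+\rho_1(B_0-T)-\rho_2(|H^{1/2}(h-h_0)|).$$

Here $\rho_1$ is smooth, concave, nondecreasing, zero near zero, and uniformly close to the identity on $(-\infty,0]$. The function $\rho_2$ is smooth, convex, nondecreasing, equal to $t^2/2$ near zero, and has small slope. Then $B$ is a smooth frontier within $\epsilon/2$ of $B_0$. It has $z_B(h_0)=z_{B_0}(h_0)$, and $H_B=H$ near $h_0$.

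For continuous $\chi\ge0$ supported close enough to $z_{B_0}(h_0)$, identity (A.1) becomes

$$\int\chi(z)\Phi(z,H)\,dz=\iint\chi(h,c,m)\det(A^u+H)\,dh\,dc\,\mu(du).$$

Every linear functional $\ell$ on $\mathcal M$ is a finite combination of evaluations at positive definite matrices. Suppose $\ell(\det(A+\cdot))\ge0$ for all Hessians $A$ that occur in the population. Then $\int\chi\,\ell(\Phi(z,\cdot))\,dz\ge0$, and so $\ell(\Phi(z_{B_0}(h_0),\cdot))\ge0$.

By separation, $\Phi(z_{B_0}(h_0),\cdot)$ lies in the closed convex cone generated by these polynomials. By continuity this holds on all of $D$. That cone is contained in the closure of $\mathcal C$.

If $\mu$ is regular, the Hessians lie in a compact set of positive definite matrices. The corresponding polynomials have a compact convex hull that excludes zero, so the closed cone is contained in $\mathcal C\cup\{0\}$. The density is positive, so (4.1) follows.

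*Sufficiency, Step 1: matching along $B_0$.* Since $\mathcal C$ is open, we can choose $\pi>0$ and compact boxes $D\subset D_1\subset D_2\subset\Omega^\circ$, each in the interior of the next, such that

$$\Phi(z_{B_0}(h),\cdot)-\pi\Phi_*\in\mathcal C\quad\text{for }h\in D_2.$$

Each point of $\mathcal C$ has positive coordinates in some basis of $\mathcal M$ drawn from $\mathcal C$, and so do nearby points. A partition of unity therefore gives

$$\Phi(z_{B_0}(h),H)-\pi\Phi_*(H)=\sum_i\pi_i(h)\det(\tilde A_i+H),\qquad h\in D_2.$$

The sum is finite, each $\tilde A_i$ is positive definite, and each $\pi_i\ge0$ is smooth with compact support in $\Omega^\circ$.

The map $\nabla B_0(h)-\tilde A_ih$ is a diffeomorphism onto its image. Define $g_i$ by $g_i(\nabla B_0(h)-\tilde A_ih)=\pi_i(h)$, with $g_i=0$ off the image. Give the consumers $u_{\tilde A_i,b}$ the measure $g_i(b)\,db$. Together they form a finite measure $\nu_2$ with choice density

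$$\Phi_2=\sum_ig_i(w-\tilde A_ih)\det(\tilde A_i+H).$$

Let $\Delta=(\Phi-\Phi_2)/\pi-\Phi_*$. The Euler–Lagrange expression of $\Phi$ vanishes by the proof of Lemma 3.1. Those of $\Phi_2$ and $\Phi_*$ vanish because they do not depend on $c$ and have $U=0$. So the expression for $\Delta$ vanishes. Also $\Delta(z_{B_0}(h),\cdot)=0$ for $h\in D_2$.

By Lemma B.1, $\Delta=\operatorname{Div}\Psi$ for $h\in D_2$. The coefficients $\gamma_l$ of $\Delta$ vanish along $B_0$. Hence (B.1) has the form

$$\Psi=\tilde c\,\Psi_0+\sum_{i,j}\tilde w_i\tilde w_j\Psi_{ij},\tag{C.1}$$

with smooth fluxes $\Psi_0$ and $\Psi_{ij}$.

*Step 2: rescaling.* For $0<\delta\le1$ put

$$B_0^\delta(h)=\delta^{-2}B_0(\delta h),\qquad\Psi^\delta(z,H)=\delta^{-1}\Psi(\delta h,\delta^2c,\delta w,H).$$

Then $\operatorname{Div}\Psi^\delta=\Delta(\delta h,\delta^2c,\delta w,H)$. Consider Lemma B.4 with frontier $B_0^\delta$, box $D_1/\delta$ and $R=1$. For small $\delta$ the enlarged box lies in $D_2/\delta$. The curvature $H_{B_0}(\delta h)$ and its derivatives are bounded uniformly in $\delta$, so $\epsilon_0$ does not depend on $\delta$. By (C.1), $\|\Psi^\delta\|_r=O(\delta)$. The lemma therefore applies for small $\delta$.

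In the resulting measure, replace each utility by $\delta^2u(h/\delta,c/\delta^2)$ and multiply the mass by $\delta^k$. This gives a finite measure $\nu_1$ with choice density $\Phi_*+\Delta$ on

$$Z_\delta=\{h\in D_1,\ |\tilde c|\le\delta^2,\ |\tilde w|_\infty\le\delta\}.$$

Thus $\pi\nu_1+\nu_2$ has choice density $\Phi$ on $Z_\delta$. Rescaling preserves Hessians, so all these consumers satisfy $\alpha I\preceq A^u\preceq\alpha^{-1}I$ for some $\alpha>0$ independent of $\delta$. For each of them, $m(h,c)$ is within $\delta$ of a function of $h$ alone.

*Step 3: total mass.* Suppose a consumer has $m(h,c)=w$ at some $z\in Z_\delta$. Then $|m(h,B_0(h))-\nabla B_0(h)|\le C\delta$. At any point $h'$, her indifference surface through $(h,B_0(h))$ exceeds $B_0(h')$ by at least

$$\tfrac\alpha2|h'-h|^2-C\delta|h'-h|.$$

So her choice from $B_0$ is within $2C\delta/\alpha$ of $h$. If $h\in D$ and $\delta$ is small, that choice lies in $D_1$.

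Discard all consumers whose choice from $B_0$ is outside $D_1$. This does not affect the choice density on $Z_\delta\cap\{h\in D\}$. The remaining mass is $P_{B_0}(D_1)\le1$. Assign any missing mass to a quadratic consumer whose $b$ is so large that she is never tangent in $Z_\delta$. The result is a regular population.

If $B$ is a smooth frontier with $\sup|B-B_0|<\epsilon$, concavity gives $|\nabla B-\nabla B_0|\le C\sqrt\epsilon$ on $D$ for small $\epsilon$. Hence, for small enough $\epsilon$, we have $z_B(h)\in Z_\delta$ for all $h\in D$. This proves sufficiency.

*Dislike of work.* If $\nabla B_0>0$ on $D$, choose $D_1$ so that this also holds there. A retained consumer is quadratic except within $C\delta$ of her choice $h^0$ from $B_0$. Write her quadratic term as an affine function plus $|A^{1/2}(h-h^0)|^2/2$. Replace the latter by $\rho(|A^{1/2}(h-h^0)|)$, where $\rho$ is fixed before $\delta$, equals $t^2/2$ near zero, has $\rho''>0$, and has small slope. Then $m>0$ everywhere, and the population is still regular because $\Omega$ is compact. By the argument of Step 3, tangencies in $Z_\delta$ occur only within $C\delta$ of $h^0$, where nothing has changed. *Q.E.D.*

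**Proof of Theorem 4.2:** Part (a) follows from Theorem 4.1 and Lemma 3.2(b).

For (b), let $M-I$ be skew-symmetric and let $b$ have a normal density $g$. Consumer $b$ chooses the point $h\in\Omega$ with

$$(\nabla B(h)-Mh-b)'(h'-h)\le0\quad\text{for all }h'\in\Omega.$$

This point exists by Brouwer's theorem and is unique by strong monotonicity. The condition involves only $\nabla B(h)$, so the model is additive.

Suppose two chosen bundles $(h_1,c_1)$ and $(h_2,c_2)$ are each affordable when the other is chosen. Then $c_2-c_1\le(Mh_1+b)'(h_2-h_1)$, and likewise with the indices reversed. Adding the two inequalities gives $h_1=h_2$, and then $c_1=c_2$. So the weak axiom holds.

The density is $\Phi=g(w-Mh)\det(M+H)$, so Assumption 3 holds. Adding a skew-symmetric matrix to a positive definite one cannot lower its determinant. Hence $\det(M+H)\ge\det(I+H)$, and $\Phi(z,\cdot)$ is strictly positive. All of this is true for every $k$.

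For $k\ge4$ take $M=I+2J_1$, with $J_1$ extended by zeros. The coefficient of $t^2$ in $\det(M+t\Pi_i(a))$ is the determinant of $M$ compressed to the orthogonal complement of the plane. Within $\mathbb R^4$, that complement is spanned by $J_2a,J_3a$ when $i=1$, and by $J_1a,J_3a$ when $i=2$. The determinants are $5$ and $1$. This violates (3.2) at every $z$. Lemma 3.2(c) and the last statement of Theorem 4.1 complete the proof. *Q.E.D.*

**Proof of Theorem 4.3:** (a) Apply Lemma B.1 with $B_0=0$. The term that depends only on $h$ is the divergence of its integral in $h_1$ times the constant vector $e_1$. So $\Phi=\operatorname{Div}\Psi$ for a smooth flux $\Psi$. Multiply $\Psi$ by a cutoff in $h$ that is supported in $\Omega^\circ$ and equals one near $D$.

Frontiers with $\sup|B|\le R$ have uniformly bounded slopes on $D$. So all the points $z_B(h)$ with $h\in D$ lie in one set $Z$ of the form used in Lemma B.4. For small $\eta>0$, that lemma gives finite measures $\nu_0$ and $\nu_1$ with choice densities $\Phi_*$ and $\Phi_*+\eta\Phi$ on $Z$.

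For small $\pi>0$ put $\theta=\pi\eta$. Complete $\pi\nu_0/(1-\theta)$ and $\pi\nu_1$ to probability measures $\mu_0$ and $\mu_1$, using a quadratic consumer who is never tangent in $Z$. These populations satisfy the stated identity.

(b) Use the model in the proof of Theorem 4.2. Let $M-I$ be rotation by a right angle in the first two coordinates and zero elsewhere, and let $b\sim N(0,\sigma^2I)$. By Theorem 4.2(a), the model can be locally rationalized everywhere.

The integral of $(Mh)'dh$ around a suitably oriented circle in $\Omega^\circ$ is positive. So there are points $h_1,\dots,h_N$, indexed cyclically, with $\sum_i(Mh_i)'(h_{i+1}-h_i)>0$. We can then choose numbers $c_i$ with $c_{i+1}<c_i+(Mh_i)'(h_{i+1}-h_i)$ for every $i$.

Let $B_i(h)=c_i+(Mh_i)'(h-h_i)$. For small $\sigma$, the choice from $B_{i+1}$ lies in $\{B_{i+1}<B_i\}$ with probability above $1-1/N$. A population with these choice distributions would contain a consumer for whom all $N$ events occur. She would strictly prefer $B_i$ to $B_{i+1}$ for every $i$, which is impossible. *Q.E.D.*

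**Proof of Theorem 5.1:** Let $B=\min_j(y_j+w_j'h)$, with the planes in general position. Then at most $k+1$ planes meet at any point, and any $k+1$ of them meet at exactly one point. For a set $\mathcal I$ of indices, let $B_{\mathcal I}$ be the minimum over $\mathcal I$.

By Lemma 2.1(a), $P^\mu_B=P^\mu_{B_{\mathcal I}}$ on the set where exactly the planes in $\mathcal I$ are active. The distribution $P^\mu_{B_{\mathcal I}}$ is given when $|\mathcal I|\le k$. When $|\mathcal I|=k+1$, the same argument determines it off at most one point, and that point receives the remaining mass. Such frontiers are uniformly dense, so Lemma 2.1(b) gives the first claim.

For the second claim, use the utilities $c-\frac12(h-b)'S^{-1}(h-b)$, where $(S,b)$ has a smooth density $\rho$ with compact support. Choose the support so that $S$ is positive definite and $b+Sw\in\Omega^\circ$ for all $w$ in the closure of $W$. On a smooth frontier with slopes in $W$, Brouwer's theorem gives an interior solution of $h=b+S\nabla B(h)$. So all choices are interior, with density

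$$\Phi=\int\rho(S,h-Sw)\det(I+SH)\,dS.$$

Let $\partial_S$ be the symmetric matrix of derivatives for which $\partial_S\operatorname{tr}(SQ)=Q$ when $Q$ is symmetric. Take

$$\rho_\pm=\rho_0\pm\epsilon\,\partial_b'\operatorname{adj}(\partial_S)\,\partial_b\,\psi.$$

Here $\psi$ is smooth with compact support and $\int\psi=1$, and $\rho_0$ is a density that is positive on the support of $\psi$. Both $\rho_\pm$ are densities for small $\epsilon$.

Take the Fourier transform of $\Phi_+-\Phi_-$ in $h$, with $w$ and $H$ fixed. After integrating by parts and using (B.2), it is a nonzero constant times

$$\iint\psi(S,b)\,e^{i\xi'(b+Sw)}\,\big[\xi'\operatorname{adj}(\partial_S)\xi\big]\det(I+SH)\,dS\,db.$$

The operator in brackets has order $k-1$, and the degree of $\det(I+SH)$ in $S$ is the rank of $H$. So $\Phi_+=\Phi_-$ when that rank is at most $k-2$. A frontier with at most $k-1$ segments is the limit, as $t\to\infty$, of $-t^{-1}\log\sum_je^{-t(y_j+w_j'h)}$. These frontiers have slopes in $W$ and Hessians of rank at most $k-2$, so the two populations agree on the limit.

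Now take $H=\operatorname{diag}(1,\dots,1,0)$ and $\xi=te_k$. Let $\tilde S$ be the leading block of $S$ of order $k-1$. The operator gives $t^2\det(\partial_{\tilde S})\det\tilde S$. This is $t^2$ times a positively weighted sum of the squared coefficients of $\det\tilde S$. The transform is therefore nonzero for small $t\ne0$. So $\Phi_+\ne\Phi_-$ at some $h\in\Omega^\circ$ and $w\in W$, and a smooth frontier with slopes in $W$ attains this $(h,w,H)$. *Q.E.D.*

**Proof of Theorem 5.2:** The statements about $f$ and $\bar S$ follow from (2.1). At an interior choice the Slutsky equation is $\partial h/\partial w'=S+h_yh'$.

Let $\chi(h,w,y)$ be smooth with compact support in $\Omega^\circ\times\mathbb R^{k+1}$, and evaluate it at a consumer's choice $h(w,y)$. The integral over $(w,y)$ of $d\chi/dw_j-d(h_j\chi)/dy$ is zero. By the Slutsky equation this says

$$\int\big[\chi_{w_j}-h_j\chi_y+\chi_h'Se_j-(h_y)_j\chi\big]\,dw\,dy=0.$$

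Averaging over consumers and conditioning on $z$ gives (5.1). *Q.E.D.*

**Proof of Theorem 5.3:** By Lemma 2.2, $\Phi$ has the form (3.1), with each $\gamma_l$ being $s$ times continuously differentiable. For smooth $B$, the substitution $b=\nabla B(h)-A_lh$ gives

$$\int\phi\,dP_B^\mu=\sum_l\int\phi(h_{lb})\,\gamma_l\big(h_{lb},B(h_{lb}),A_lh_{lb}+b\big)\,db$$

for continuous $\phi$ with compact support in $\Omega^\circ$.

When $h_{lb}$ is interior, $A_lh_{lb}+b$ is a supergradient of $B$. So for the frontiers in Assumption 4, both $b$ and the argument of $\gamma_l$ lie in fixed compact boxes. Each such frontier is a uniform limit of smooth ones with the same Lipschitz bound. Dominated convergence extends the identity to these frontiers, and then to $\phi(h)=h\,1\{h\in\Omega^\circ\}$. Hence $\bar h(B_i)=\sum_lx_l(B_i,\gamma_l)$ almost surely.

On a compact box, an $s$ times continuously differentiable function is approximated uniformly to order $j^{-s}$ by polynomials of degree $j$ (Lorentz, 1986). So some combination of the regressors is within $CK^{-s/(2k+1)}$ of $\bar h(B_i)$ for all $i$.

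The fitted values are a projection of rank at most $K$. Given the frontiers, the projected disturbances have expected squared length at most $CK$. Adding the squared approximation error and dividing by $n$ gives the result. *Q.E.D.*
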